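# Universality of value functions for bilinear optimal control problems with one linear state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an inward pointing condition, the value function of a state constrained Mayer problem is locally Lipschitz. We show that smoothness of the data does not improve this regularity. Every Lipschitz function on a cube coincides with the value function of an autonomous bilinear problem on an open set of initial data, up to a quadratic polynomial in time and in finitely many auxiliary state variables. The cost is affine, the state constraint is a half-space and the inward pointing condition holds. If the function can be computed to $k$ digits in space $O(k)$ and time $2^{o(k)}$, then finitely many affine vector fields suffice. For one such problem and an open set of initial states, the generalized gradient of the value function is always a nontrivial segment, each of its points comes from an adjoint state, and some nonoptimal trajectories satisfy both the maximum principle and the sensitivity relations.

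**Mathematics Subject Classification (2020).** Primary 49K15, 49N60; Secondary 49L20, 93B03.

**Keywords.** Optimal control, State constraint, Value function, Sensitivity, Bilinear system, Reachable set, Counter machine.

## 1. Introduction

In economic and engineering models the adjoint state of the maximum principle is read as a vector of marginal costs. This reading identifies it, up to sign, with the gradient of the value function. Since the value function may be nonsmooth even for polynomial data, the identification has to be made through generalized derivatives. How much it then says depends on how irregular the value function can be.

Consider the differential inclusion and the state constraint
$$X'(t)\in F(X(t))\ \text{ a.e. in }[t_0,T],\qquad X(t_0)=X_0,\tag{1.1}$$
$$X(t)\in K\qquad\forall t\in[t_0,T].\tag{1.2}$$
Solutions of (1.1)–(1.2) are called *feasible*. For a terminal cost $g$ put
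$$V(t_0,X_0)=\inf\{g(X(T))\mid X(\cdot)\text{ is feasible}\},\qquad H(X,p)=\max_{v\in F(X)}\langle p,v\rangle .$$

For smooth control systems without state constraints the picture is due to Cannarsa and Frankowska [9]. The value function is locally semiconcave. Every adjoint state $p$ of an optimal trajectory satisfies the sensitivity relation $(H,-p)\in\partial V$, and $-p(0)$ is the gradient of $V(0,\cdot)$ whenever this gradient exists. Conversely, the maximum principle and the sensitivity relation together imply optimality. For Lipschitz data, sensitivity relations were obtained for some adjoint state in [11, 23].

Under state constraints one usually imposes an inward pointing condition, as in Soner [21]. Bettiol and Vinter [5] derived sensitivity relations for smooth constraints. Frankowska and Mazzola [13] treated differential inclusions and nonsmooth constraints. They proved that $V$ is locally Lipschitz and that one adjoint state satisfies both the full and the partial sensitivity relation; see also [4].

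It is natural to ask how much of the unconstrained picture returns when the data are smooth. For Tonelli problems in smooth domains $V$ is semiconcave with a fractional modulus [8]. In general one must expect convex kinks, as in linear programming. One could still hope that $V$ is a difference of convex functions, or directionally differentiable, or strictly differentiable almost everywhere. One could also hope that the relations of [13] characterize optimal trajectories.

We show that all these properties fail, already for the following problems:
$$\text{(B)}\quad\begin{cases}F(X)=\operatorname{co}\{f(X)\mid f\in\mathcal U\},\ \text{ where }\mathcal U\text{ is a compact set of affine vector fields};\\ K\text{ is a closed half-space and }g\text{ is affine};\\ \mathcal U\text{ contains a constant field pointing strictly into }K.\end{cases}$$
Without (1.2), the function $V(t,\cdot)$ of such a problem would be concave. With (1.2), given any Lipschitz $\varphi:[0,1]^n\to\mathbb R$, we construct a problem (B) in variables $X=(x,\zeta)$ such that
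$$V(t,x,\zeta)=\varphi(x)+q(t,\zeta)$$
for small $t$, all $x\in[0,1]^n$ and all $\zeta$ in an open set. Here $q$ is a polynomial of degree at most two (Theorem 3.1).

Our main result is that $\mathcal U$ can be taken *finite* whenever $\varphi$ is computable in linear space and subexponential time (Theorem 3.2). The problem is then specified by finitely many matrices and vectors. Some restriction on $\varphi$ is unavoidable here (Proposition 4.5). As an application we obtain a problem with finite $\mathcal U$ for which the conclusions of [13, Theorem 5.3] neither identify $\nabla V$ nor imply optimality (Theorem 5.1). The constructions use many auxiliary variables, and we make no claim about low dimensions or generic data.

The closest earlier works fall into three groups.

* For analytic data, value functions need not be subanalytic [18] and optimal syntheses can be chaotic [25]. For control-affine problems with quadratic cost, subanalyticity in the absence of singular minimizers and smoothness on an open dense set are proved in [22] and [3] respectively.
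* Infinitely many binary choices underlie Kupka's counterexample to Sard's theorem [16] and its recent realization by an endpoint map [17].
* Bolte, Lê, Pauwels and Vaiter [6] prove representation theorems for value functions of bilevel programs. There no constraint qualification is imposed, and polynomial data give exactly the semialgebraic functions.

We also borrow several ideas. Lemma 3.5 uses a Cantor set parametrization in the spirit of Whitney [24]. Machines are simulated by polynomial differential equations in [14], and infinitely many machine steps are fitted into finite time in [1]. We use the classical simulation of Turing machines by counters [12, 19], Carleman linearization [15], and the correction of a functional by an approximate adjoint solution, known from numerical analysis [20].

The new difficulty is that inward pointing makes the problem Lipschitz stable, so that a deviation from a correct computation can only be charged at a finite rate. The output of the simulation must therefore satisfy an error bound that is *linear* in the penalty, for all controls (Theorem 4.1).

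Section 2 contains definitions. In Section 3 we state the representation theorems and reduce them to a property of reachable sets. Section 4 establishes this property for finite families of vector fields. Section 5 deals with the sensitivity relations.

## 2. Preliminaries

We write $d_A$ for the distance to a set $A$, $|S|$ for the Lebesgue measure of $S\subset\mathbb R$, and $\mathbf e_w$ for the unit vector of a coordinate $w$. The symbols $\partial$ and $\partial^*$ denote the Clarke generalized gradient [10] and the limiting subdifferential. Constants denoted by $C$ may change from line to line.

A *family* is a nonempty compact set $\mathcal U$ of affine vector fields on a Euclidean space. Its *trajectories* are the solutions of $X'\in\operatorname{co}\{f(X)\mid f\in\mathcal U\}$. A trajectory is *switched* if $X'(t)=f_t(X(t))$ for a measurable map $t\mapsto f_t\in\mathcal U$. By the relaxation theorem [2], every trajectory is a uniform limit of switched trajectories with the same initial point. Inequalities preserved by uniform limits therefore need to be checked only for switched trajectories.

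Multiplying all fields by a positive constant rescales time. We may thus choose the horizon $T$ as convenient.

Let $K=\{w\ge0\}$, where $w$ is one of the coordinates. Following [5, 13], put
$$\partial^{int}V(t,X)=\operatorname{co}\ \operatorname*{Limsup}_{(t',X')\to(t,X),\ X'\in\operatorname{Int}K}\{\nabla V(t',X')\}.$$
This map has closed graph when $V$ is locally Lipschitz. We use the following special case of [13, Theorems 5.1 and 5.3]. In it $F$, and hence $H$, may also depend on time.

**Proposition 2.1.** *Let $F(t,X)$ be compact valued, measurable in $t$, and locally Lipschitz and of linear growth in $X$, uniformly in $t$. Suppose that all its values contain a fixed vector with positive $w$-component, and that $g$ is $C^1$. Then $V$ is locally Lipschitz on $[t_0,T]\times K$.*

*Moreover, let $X(\cdot)$ be optimal with $X(t_0)\in\operatorname{Int}K$. Then there exist an absolutely continuous $p$ and a finite measure $\mu\ge0$ carried by $\{t\mid w(t)=0\}$ such that $\bar p(t):=p(t)-\mu([t_0,t])\mathbf e_w$ satisfies*
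$$(-p',X')\in\partial H(X,\bar p),\qquad\langle\bar p,X'\rangle=H(X,\bar p)\quad\text{a.e.},\tag{2.1}$$
$$\bar p(T)=-\nabla g(X(T)),\tag{2.2}$$
$$\big(H(X(t),\bar p(t)),-\bar p(t)\big)\in\partial^{int}V(t,X(t))\quad\text{a.e.},\tag{2.3}$$
$$p(t_0)\in\partial^*\big(-V(t_0,\cdot)\big)(X(t_0)).\tag{2.4}$$

The partial sensitivity relations of [13, Theorem 5.3] are deduced there from (2.3) without using optimality. So they hold whenever (2.3) does.

**Definition 2.2.** A *chain* is a list $(\mathcal U_1,\dots,\mathcal U_k)$ of families on $\mathbb R^m$. It is *finite* if every $\mathcal U_j$ is finite. Its *reachable set* $\mathcal R$ consists of the points $\xi(k)$, where $\xi(0)=0$ and $\xi$ is a trajectory of $\mathcal U_j$ on $[j-1,j]$ for each $j$. The chain *represents* a nonempty compact set $A\subset\mathbb R^d$ if there are affine maps $z:\mathbb R^m\to\mathbb R^d$ and $e:\mathbb R^m\to\mathbb R$ such that
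$$d_A(z(\xi))\le e(\xi)\quad\forall\xi\in\mathcal R,\qquad A=z(\mathcal R\cap\{e=0\}).\tag{2.5}$$

Since $e$ may be multiplied by a positive constant, it suffices to have $d_A(z)\le Ce$ in (2.5). For the same reason, a chain representing $A$ represents all its affine images.

Let $\mathbb D_k=\{j2^{-k}\mid 0\le j<2^k\}$. Points of $\mathbb D_k^n$ are written with $k$ binary digits per coordinate. A deterministic Turing machine is *efficient* if it halts on such inputs after $2^{o(k)}$ steps, using $O(k)$ tape cells. Polynomial time and linear space are enough.

**Definition 2.3.** A function $\varphi:[0,1]^n\to\mathbb R$ is *efficiently computable* if an efficient machine returns, for each $a\in\mathbb D_k^n$, an integer $b$ with $|\varphi(a)-b2^{-k}|\le2^{-k}$.

A nonempty compact set $A\subset[0,1]^d$ is *recognizable* if there are a constant $C$ and an efficient machine that accepts $a\in\mathbb D_k^d$ whenever $a+[0,2^{-k}]^d$ meets $A$, and rejects it whenever $d_A(a)>C2^{-k}$.

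## 3. Representation theorems

**Theorem 3.1.** *Let $\varphi:[0,1]^n\to\mathbb R$ be Lipschitz. Then there exist a problem (B) in some $\mathbb R^N=\mathbb R^n\times\mathbb R^{N-n}$, a time $t_*>0$, a nonempty open set $O\subset\mathbb R^{N-n}$ with $[0,1]^n\times O\subset\operatorname{Int}K$, and a polynomial $q$ of degree at most two such that*
$$V(t,x,\zeta)=\varphi(x)+q(t,\zeta)\qquad\forall(t,x,\zeta)\in[0,t_*]\times[0,1]^n\times O.\tag{3.1}$$

**Theorem 3.2.** *If $\varphi$ is Lipschitz and efficiently computable, then Theorem 3.1 holds with a finite family $\mathcal U$.*

**Remarks 3.3.** i) By Proposition 2.1, only Lipschitz functions can occur in (3.1). Theorem 3.1 therefore describes exactly which functions occur.

ii) The irregularity is not caused by a lack of controllability. In our problems one coordinate $r$ only accumulates a running cost, and all other coordinates can be moved freely in both directions. The equivalent Bolza problem has a coercive convex Hamiltonian and satisfies both the inward and the outward pointing condition.

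Both theorems rest on the following lemma. The set $D$ is needed only in Section 5; elsewhere $D=\{0\}$.

**Lemma 3.4.** *Let $\varphi:\mathbb R^n\to\mathbb R$ be Lipschitz, and suppose that a chain represents its graph over $[0,1]^n$. Let $D\ni0$ be a finite set of directions along which $\varphi$ is nondecreasing. Then the problem constructed below is of class (B) and satisfies (3.1). Its family $\mathcal U$ is finite if the chain is finite.*

*Proof.* With $z,e$ as in (2.5), put $\hat z=(z_1,\dots,z_n)$ and $y=z_{n+1}+(1+\operatorname{Lip}\varphi)e$. The function $(x,s)\mapsto\varphi(x)-s$ is $(1+\operatorname{Lip}\varphi)$-Lipschitz and vanishes on the graph. Hence
$$\varphi(\hat z(\xi))\le y(\xi)\quad\forall\xi\in\mathcal R,\qquad (x,\varphi(x))\in(\hat z,y)(\mathcal R)\quad\forall x\in[0,1]^n.\tag{3.2}$$
Add to $\xi$ timers $\vartheta_1,\dots,\vartheta_k$, where $\vartheta_j'=1$ for the fields of $\mathcal U_j$ and $\vartheta_j'=0$ for the other families. We still write $\xi\in\mathbb R^m$.

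For an affine function $\Theta(x,\xi)$, the *test of* $\Theta$ is a pair of one-element families: first $w'=-\Theta$, then $w'=\Theta$. Here and below, unspecified derivatives are zero. List the following families in the variables $(x,\xi,w)$:

1. the constant fields $(\xi',w')\in\{-1,1\}^{m+1}$;
2. the tests of $\pm\xi_i$, for $1\le i\le m$;
3. the families $\mathcal U_1,\dots,\mathcal U_k$, acting on $\xi$;
4. the tests of $\pm(x_i-\hat z_i(\xi))$, for $1\le i\le n$, and of $\pm(\vartheta_j-1)$, for $1\le j\le k$.

Name them, in this order, $\mathcal G_2,\mathcal G_4,\dots,\mathcal G_{T-1}$. This defines an odd integer $T$, which is our horizon. Put $\mathcal G_j=\{0\}$ for odd $j\le T$, and let $\mathcal G_0$ consist of the fields $x'=v$, $v\in D$.

Let $M$ be the number of tests and $\theta=1/(8M+4)$. We consider initial times $t_0\in[0,1/8]$ and initial values
$$(x_0,\xi_0,w_0)\in[0,1]^n\times[-1,1]^m\times[0,1].$$

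*Step 1.* Call a switched trajectory on $[t_0,T]$ *ordered* if it uses $\mathcal G_0,\mathcal G_2,\dots,\mathcal G_{T-1}$ in this order, with arbitrary pauses. We also require that it spend a total time at most $1$ in $\mathcal G_0$ and a total time in $[1-2\theta,1+2\theta]$ in each of the other even families. We claim that, for some $L>0$, all ordered trajectories satisfy
$$y(\xi(T))+L\big(w(T)-\min_t w(t)\big)\ge\varphi(x_0).\tag{3.3}$$

Each tested function is constant during its test. Let $\delta$ be the largest tested value. Both signs are tested, so $\delta\ge0$ and all tested values lie in $[-\delta,\delta]$. The second half of a test with value $\delta$ increases $w$ by at least $(1-2\theta)\delta$. Each later test changes $w$ by at most $4\theta\delta$, and the other later families leave $w$ fixed. Thus
$$w(T)-\min w\ge(1-2\theta-4M\theta)\delta=\delta/2 .$$

When the families of item 3 begin, every coordinate of $\xi$ has modulus at most $\delta$. By the timer tests, each $\mathcal U_j$ is used for a time within $2\delta$ of $1$. Delete the pauses, start this part of the trajectory from $\xi=0$, and cut or prolong each of its stages to length $1$. All arcs involved stay in a fixed bounded set. So Gronwall's lemma gives $\xi^\circ\in\mathcal R$ with $|\xi(T)-\xi^\circ|\le C\delta$.

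The tests also give $|x(T)-\hat z(\xi(T))|\le\sqrt n\,\delta$. Moreover $x(T)-x_0$ is a nonnegative combination of elements of $D$. By (3.2),
$$\varphi(x_0)\le\varphi(x(T))\le\varphi(\hat z(\xi^\circ))+C\delta\le y(\xi(T))+C\delta .$$
This proves (3.3).

*Step 2.* We now enforce the order by a running cost. Add coordinates $\sigma,r$ and extend each field of $\mathcal G_j$, $0\le j\le T$, by
$$\sigma'=1,\qquad r'=\ell_j(\sigma):=\Lambda(j^2-2j\sigma)=\Lambda\big((\sigma-j)^2-\sigma^2\big).$$
Let $\mathcal U^0$ be the family of all these affine fields. Put $\ell=\min_j\ell_j$, $\zeta=(\xi,w,\sigma,r)$ and
$$g=y(\xi)+Lw+r,\qquad q(t,\zeta)=r+\int_0^{\sigma+T-t}\ell(s)\,ds .\tag{3.4}$$
We take $|\sigma_0|\le1/8$ and $r_0\in\mathbb R$. Note that $\ell=0$ on $[-\frac12,\frac12]$ and $\ell=\ell_T$ on $[T-\frac12,T+\frac12]$. In particular, $q$ is a quadratic polynomial on our set of initial data.

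We claim that, for large $\Lambda$, every switched trajectory of $\mathcal U^0$ satisfies
$$g(X(T))-L\min_t w(t)\ge\varphi(x_0)+q(t_0,\zeta_0).\tag{3.5}$$
Let $j(t)$ be the index in use at time $t$, and let $S=\{t\mid|\sigma(t)-j(t)|\ge\frac12+\theta\}$. On $S$ we have $\ell_{j(t)}(\sigma)-\ell(\sigma)\ge\Lambda\theta$. Hence
$$r(T)\ge q(t_0,\zeta_0)+\Lambda\theta|S| .$$
On $S$, replace the field in use by a fixed element of $\mathcal G_j$, where $j$ is an integer nearest to $\sigma(t)$. The new trajectory uses $\mathcal G_j$ only when $|\sigma-j|<\frac12+\theta$, and always when $|\sigma-j|\le\frac12-\theta$. So it is ordered. Its components $(x,\xi,w)$ differ from the original ones by at most $C|S|$, where $C$ does not depend on $\Lambda$. Now (3.5) follows from (3.3) if $\Lambda$ is large. Fix such a $\Lambda$.

*Step 3.* Let $\mathcal U$ consist of $\mathcal U^0$ and the constant fields $\pm\mathbf e_i+\Lambda'\mathbf e_r$, where $i$ runs over all coordinates except $r$.

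Suppose a switched trajectory uses the new fields on a set $S'$. Replace them by a fixed element of $\mathcal U^0$. The coordinates other than $r$ change by at most $C|S'|$, while $r(T)$ decreases by at least $(\Lambda'-C)|S'|$. Here $C$ does not depend on $\Lambda'$. Thus (3.5) remains true for large $\Lambda'$, and by relaxation it holds for all trajectories of $\mathcal U$. For later use we also require
$$\Lambda'\ge2\max_{[0,T+1]}|\ell| .\tag{3.6}$$

*Step 4.* Let $K=\{w\ge0\}$. The field $f_*=\mathbf e_w+\Lambda'\mathbf e_r$ points strictly into $K$, so the problem is of class (B). For feasible trajectories, (3.5) gives $V\ge\varphi+q$.

For the opposite inequality, use at each time the family whose index is nearest to $\sigma$. In $\mathcal G_0$ keep $x$ fixed. In $\mathcal G_2$ move $(\xi,w)$ to $0$ along a segment. In the families of item 3 steer $\xi$ to a point with $(\hat z,y)=(x_0,\varphi(x_0))$, which exists by (3.2). All tested values vanish. Hence this trajectory is feasible, and its cost is $\varphi(x_0)+q(t_0,\zeta_0)$.

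This proves (3.1) with $t_*=\frac18$ and $O=(-1,1)^m\times(0,1)\times(-\frac18,\frac18)\times\mathbb R$. $\square$

**Lemma 3.5.** *Every nonempty compact set $A\subset\mathbb R^d$ is represented by a chain consisting of one family.*

*Proof.* We may assume $A\subset[0,1]^d$. For each $a\in A$ fix binary expansions $a_l=\sum_{k\ge1}a_{l,k}2^{-k}$, and define $\iota(a)\in\mathbb R^{3d}$ by
$$\iota_{l,s}(a)=\sum_{j\ge0}a_{l,3j+s}\,8^{-j/2},\qquad 1\le l\le d,\quad s=1,2,3.$$
Suppose the first digit at which $a$ and $b$ differ has index $3j+s$. Then $|a-b|\le\sqrt d\,8^{-j}$. Since $\sum_{i\ge1}8^{-i/2}<2/3$, we also have $|\iota(a)-\iota(b)|\ge8^{-j/2}/3$. Let $\Gamma$ be the closure of $\{(\iota(a),a)\mid a\in A\}$. It follows that
$$|a-b|\le9\sqrt d\,|u-v|^2\qquad\forall(u,a),(v,b)\in\Gamma .$$

Consider the affine fields
$$\eta'=u,\qquad z'=a,\qquad e'=|u|^2-2\langle\eta,u\rangle,\qquad(u,a)\in\Gamma .$$
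Along a switched trajectory starting at $0$,
$$e(1)=\int_0^1|u|^2-\Big|\int_0^1u\Big|^2=\frac12\iint|u(t)-u(s)|^2\,ds\,dt .$$
Consequently
$$18\sqrt d\;e(1)\ge\iint|a(t)-a(s)|\,ds\,dt\ge\int_0^1|a(t)-z(1)|\,dt\ge d_A(z(1)).$$
A constant control $(u,a)$ gives $z(1)=a$ and $e(1)=0$. $\square$

*Proof of Theorem 3.1.* Extend $\varphi$ to a Lipschitz function on $\mathbb R^n$ and apply Lemmas 3.5 and 3.4. $\square$

## 4. Reachable sets of finite families

In Lemma 3.5 the set $A$ is stored in the control set. With finitely many fields, it has to be computed by the trajectories.

**Theorem 4.1.** *Every recognizable set is represented by a finite chain consisting of two families.*

Fix a recognizable set $A\subset[0,1]^d$, and put
$$P=300,\qquad Q=500,\qquad\beta_i=i^{-Q}-(i+1)^{-Q}\quad(i\ge1).$$
The exponents are not optimized. What matters is that they do not depend on the machine.

A *counter system* consists of an initial vector $c^1\in\mathbb Z^m$ with nonnegative entries and finitely many *instructions*, numbered $\alpha=1,2,\dots$. Instruction $\alpha$ has an increment $\Delta_\alpha\in\mathbb Z^m$, a set $Z_\alpha\subset\{1,\dots,m\}$ on which $\Delta_\alpha$ vanishes, and an output $o_\alpha\in\mathbb R^d$.

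Given a finite or infinite sequence $(\alpha_i)$, put $c^{i+1}=c^i+\Delta_{\alpha_i}$. The sequence is a *run* if, for each of its indices $i$,
$$c^{i+1}_j\ge0\quad\forall j,\qquad c^i_j=0\quad\forall j\in Z_{\alpha_i}.$$
Its *output* is $\sum_i\beta_io_{\alpha_i}$.

**Lemma 4.2.** *There is a counter system such that:*

*(i) the output of each run of finite length $I\ge0$ lies within $C(I+1)^{-Q}$ of $A$;*

*(ii) every point of $A$ is the output of an infinite run.*

*Proof.* Let $B=2^Q$. The steps $2^{k-1}\le i<2^k$ form *round* $k$, and their weights $\beta_i$ add up to $(B-1)B^{-k}$. At the start of round $k$ the system freely chooses $b_k\in\{0,\dots,B-1\}^d$. It outputs $b_k/(B-1)$ at every step of that round. After $k$ rounds the output is
$$a_k=\sum_{j\le k}b_jB^{-j}\in\mathbb D^d_{Qk}.$$

We shall arrange that, for $k\ge k_0$, round $k+1$ can begin exactly when the machine recognizing $A$ accepts $a_k$. No condition is imposed for $k<k_0$. Then (ii) follows by expanding a point of $A$ in base $B$.

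For (i), let $2^k\le I<2^{k+1}$ with $k\ge k_0$. Round $k+1$ has begun, so $d_A(a_k)\le CB^{-k}$. The output is within $\sqrt dB^{-k}$ of $a_k$, and $B^{-k}\le B(I+1)^{-Q}$. Smaller values of $I$ are absorbed in the constant.

*Finite memory.* Use one counter for each memory state, equal to $1$ for the current state and to $0$ for the others. An instruction subtracts $1$ from its source state and adds $1$ to its target state. We include the parity of the step in the memory, so that source and target always differ. Nonnegativity then forces the source to be the current state. The usual branching on a counter is available: one instruction tests it for zero and another decrements it.

*Lengths of rounds.* Use three counters indexed modulo $3$. Initially counter $1$ equals $1$ and the other two vanish. Each step of round $k$ subtracts $1$ from counter $k$, adds $2$ to counter $k+1$, and tests counter $k-1$ for zero. The residue of $k$ is kept in memory, and any step after the first may try to start the next round. The zero test forbids this until counter $k$ is exhausted. Nonnegativity then forbids continuing the old round. Hence round $k$ has $2^{k-1}$ steps.

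*Verification.* A deterministic program runs in parallel on separate counters, doing one operation per step. The digits $b_1,\dots,b_{k_0}$ and the current digit are held in finite memory. In round $k\ge k_0$ the program simulates a Turing machine that updates a stored list of the digits, runs the recognizer on a copy of $a_k$, and clears its work space. On acceptance it waits in a state that permits the next round. On rejection it has no further instruction.

This Turing machine uses $O(k)$ cells and $2^{o(k)}$ steps in round $k$, with bounds independent of $k_0$. Represent each tape by two stacks. Distribute the entries of each stack cyclically among a fixed number of substacks, keeping the position in the cycle in memory. Encode each substack by one integer in a fixed base. With enough substacks, all these integers are $O(2^{k/2})$.

A push or a pop multiplies or divides one such integer by a constant, with a bounded remainder. With a spare counter this takes $O(2^{k/2})$ operations [12, 19]. The verification therefore takes $2^{k/2+o(k)}$ steps. It fits into round $k$ for all $k\ge k_0$ if $k_0$ is large. $\square$

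From now on a dot denotes differentiation with respect to $\tau\in[1,\infty)$. Step $i$ will occupy the interval $[i,i+1]$. Put
$$\omega(\tau)=(\cos\pi\tau,\sin\pi\tau),\qquad h(\tau)=\sin^2\pi\tau,\qquad J=\pi\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$
so that $\dot\omega=J\omega$. We need to obtain the weights $\beta_i$ from a density that vanishes to high order at the switching times.

**Lemma 4.3.** *There is a polynomial $R(s,\kappa)$ on $\mathbb R\times\mathbb R^2$, divisible by $\kappa_2^6$ and of degree at most $36$ in $\kappa$, such that*
$$\int_i^{i+1}\tau^{-Q-1}R(1/\tau,\omega(\tau))\,d\tau=\beta_i\qquad\forall i\ge1 .$$

*Proof.* The mean of $h^3$ is $5/16$. Hence $S(\tau)=\int_0^\tau(1-\frac{16}5h^3)$ is a linear combination of $\sin2\pi\tau$, $\sin4\pi\tau$ and $\sin6\pi\tau$. So $S$ equals $\omega_2$ times a polynomial of degree at most $5$ in $\omega$.

Let $f(\tau)=\tau^{-Q}$ and $G=\sum_{l=0}^6(-S)^lf^{(l)}/l!$. Then $G(i)=i^{-Q}$ and
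$$\dot G=\frac{16}5\,\omega_2^6\sum_{l=0}^5\frac{(-S)^lf^{(l+1)}}{l!}+\frac{S^6f^{(7)}}{6!}.$$
Thus $-\dot G=\tau^{-Q-1}R(1/\tau,\omega)$ with $R$ as required. $\square$

We now describe runs by polynomial equations. Consider a measurable function $\alpha(\tau)$ with values in the set of instructions, and a $C^1$ arc
$$\eta=(\kappa,\gamma,c,v,\lambda_1,\dots,\lambda_d):[1,\infty)\to\mathbb R^2\times\mathbb R\times\mathbb R^m\times\mathbb R^m\times(\mathbb R^2)^d .$$
The pair $(\alpha,\eta)$ is *$M$-admissible* if
$$\kappa(1)=\omega(1),\qquad c(1)=c^1,\qquad|\eta(\tau)|\le M\tau^4,\qquad|\dot\eta(\tau)|\le M\tau^3 .$$
Let $E$ be the vector of the residuals
$$\begin{aligned}
E_1&=\dot\kappa-J\kappa, & E_2&=\gamma-\alpha\kappa_2^2, & E_3&=\dot c-2\kappa_2^2\Delta_\alpha,\\
E_4&=(c_j+\tfrac12-v_j^2)_{j\le m}, & E_5&=(c_j)_{j\in Z_\alpha},
\end{aligned}$$
$$E_{6,l}=\dot\lambda_l-\frac Q\tau\lambda_l-J\lambda_l+\frac{o_{\alpha,l}}\tau\nabla_\kappa R(1/\tau,\kappa),\qquad1\le l\le d .$$
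Define the penalty and the output by
$$e=\int_1^\infty\tau^{-P}|E|^2d\tau,\qquad z_l=\int_1^\infty\tau^{-Q}\Big(\frac{o_{\alpha,l}}\tau R(1/\tau,\kappa)-\langle\lambda_l,E_1\rangle\Big)d\tau .\tag{4.1}$$
Both integrals converge, because $|E|\le C\tau^{140}$ and $|R|\le C\tau^{144}$.

The residual $E_1$ makes $\kappa$ a clock, and $E_2$ permits changes of instruction only near integer times. The residuals $E_3,E_4,E_5$ express the rules of a run. A clock error of size $\sqrt e$ would normally change the output by the same order. The term containing $\lambda_l$ cancels this first order effect, and $E_{6,l}=0$ is the corresponding adjoint equation.

**Lemma 4.4.** *(i) For each $M$ there is $C$ such that $d_A(z)\le Ce$ for all $M$-admissible pairs.*

*(ii) There is $M_0$ such that, for every $a\in A$, some $M_0$-admissible pair has $z=a$, $e=0$, a Lipschitz derivative $\dot\eta$, and*
$$|\eta|\le M_0\tau,\qquad|\dot\eta|\le M_0,\qquad|\ddot\eta|\le M_0\ \text{ a.e.}\tag{4.2}$$

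*Proof.* We prove (i) in four steps.

*Step 1: the clock.* Let $\delta=\kappa-\omega$. Then $\dot\delta-J\delta=E_1$ and $\delta(1)=0$. Since $J$ is skew-symmetric, the Cauchy–Schwarz inequality gives
$$|\delta(\tau)|^2\le\Big(\int_1^\tau|E_1|\Big)^2\le\tau^{P+1}e .\tag{4.3}$$

Put $\bar z=\int_1^\infty\tau^{-Q-1}R(1/\tau,\omega)\,o_\alpha\,d\tau$. Integrate the term $\langle\tau^{-Q}\lambda_l,\dot\delta-J\delta\rangle$ of (4.1) by parts. The boundary terms vanish. Omitting the argument $1/\tau$ of $R$, we obtain
$$z_l-\bar z_l=\int_1^\infty\tau^{-Q}\langle E_{6,l},\delta\rangle\,d\tau+\int_1^\infty\tau^{-Q-1}o_{\alpha,l}\big[R(\kappa)-R(\omega)-\langle\nabla_\kappa R(\kappa),\delta\rangle\big]d\tau .$$
By (4.3) and Cauchy–Schwarz, the first integral has modulus at most $e\,(\int_1^\infty\tau^{2P+1-2Q}d\tau)^{1/2}$. By Taylor's formula, the bracket has modulus at most $C\tau^{136}|\delta|^2\le C\tau^{P+137}e$. Since $Q=P+200$,
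$$|z-\bar z|\le Ce .\tag{4.4}$$

*Step 2: one instruction per interval.* By (4.3), $|\kappa_2^2-h|^2\le C\tau^{P+9}e$. Therefore
$$\int_i^{i+1}\Big(|\gamma-\alpha h|^2+|\dot c-2h\Delta_\alpha|^2+|E_4|^2+|E_5|^2\Big)d\tau\le Ci^{P+9}e .\tag{4.5}$$

Let $\varrho=\min\{1,\min_{\alpha'}|\gamma-\alpha'h|\}$, where $\alpha'$ runs over the instructions. On $[i,i+1]$ this function has a Lipschitz constant $L_i=Ci^3\ge1$. For each $\tau$ in this interval, $\varrho\ge\varrho(\tau)/2$ on a subinterval of length $\varrho(\tau)/(2L_i)$. Hence $\varrho(\tau)^3\le8L_i\int_i^{i+1}\varrho^2$.

We can thus fix $C_1$ so that
$$\varepsilon_i:=C_1i^{P+12}e$$
bounds both the integral in (4.5) and $\max_{[i,i+1]}\varrho^3$.

The set $\{\tau\in[i,i+1]\mid h^3>64\varepsilon_i\}$ is an interval, and $\varrho<h/4$ on it. By continuity, $\gamma/h$ stays on this interval within $1/4$ of a single instruction $\alpha_i$. If the interval is empty, choose $\alpha_i$ arbitrarily.

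At points of this interval where $\alpha\ne\alpha_i$, we have $|\gamma-\alpha h|\ge3h/4$, and so $h^3\le2|\gamma-\alpha h|^2$. Elsewhere in $[i,i+1]$ we have $h^3\le64\varepsilon_i$. With $S_i=\{\tau\in[i,i+1]\mid\alpha(\tau)\ne\alpha_i\}$, we conclude that
$$\int_{S_i}h^3\le66\,\varepsilon_i,\qquad|S_i|\le C\varepsilon_i^{1/7}.\tag{4.6}$$
The second inequality follows from the first because $h(\tau)\ge4d_{\mathbb Z}(\tau)^2$.

*Step 3: the first instructions form a run.* We claim that there is $\varepsilon_*>0$, independent of the pair, such that $\alpha_1,\dots,\alpha_I$ is a run whenever $I^{P+19}e\le\varepsilon_*$.

Let $I\ge1$. Then $\varepsilon_i\le C_1\varepsilon_*I^{-7}$ for $i\le I$. Define $c^*$ by $c^*(1)=c^1$ and $\dot c^*=2h\Delta_{\alpha_i}$ on $[i,i+1]$. Since $2h$ has mean $1$, we have $c^*(i)=c^i$. For small $\varepsilon_*$, (4.5) and (4.6) give $|S_i|\le\frac12$ for $i\le I$, and
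$$\max_{[1,I+1]}|c-c^*|\le\sum_{i\le I}\big(\varepsilon_i^{1/2}+C\varepsilon_i^{1/7}\big)\le C\varepsilon_*^{1/7}\le\frac18 .$$

Suppose $c^i_j\ne0$ for some $i\le I$ and $j\in Z_{\alpha_i}$. Then $c_j^*$ is a constant nonzero integer on $[i,i+1]$. So $|E_5|\ge7/8$ on $[i,i+1]\setminus S_i$.

Suppose instead that $c^{i+1}_j\le-1$ for some $i\le I$ and some $j$. Then $c^*_j\le-7/8$ on a final part of $[i,i+1]$, whose length is bounded below in terms of $\max_\alpha|\Delta_\alpha|$. On this part $c_j\le-3/4$, so $|E_4|\ge1/4$.

In both cases $\varepsilon_i$ exceeds a fixed positive number. This is impossible for small $\varepsilon_*$, and the claim follows.

*Step 4: the output.* Lemma 4.3 gives $|R(1/\tau,\omega)|\le Ch^3$. By the same lemma and (4.6),
$$\Big|\bar z-\sum_{i\ge1}\beta_io_{\alpha_i}\Big|\le C\sum_{i\ge1}i^{-Q-1}\varepsilon_i\le Ce .$$
Combine this with (4.4), Step 3, Lemma 4.2(i) and the identity $\sum_{i>I}\beta_i=(I+1)^{-Q}$. We get
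$$d_A(z)\le Ce+C(I+1)^{-Q}\qquad\text{whenever }I^{P+19}e\le\varepsilon_* .$$
If $e=0$, let $I\to\infty$. Otherwise take the largest such $I\ge0$. Then $(I+1)^{-Q}\le(I+1)^{-P-19}<e/\varepsilon_*$. This proves (i).

To prove (ii), take an infinite run with output $a$, and put $\alpha=\alpha_i$ on $[i,i+1)$. With $c^*$ defined from this run as in Step 3, set
$$\kappa=\omega,\qquad\gamma=\alpha h,\qquad c=c^*,\qquad v_j=\sqrt{c_j+\tfrac12}.$$
On $[i,i+1]$ the arc $c$ moves along the segment from $c^i$ to $c^{i+1}$, so $c_j\ge0$. Since $h$ and $\dot h$ vanish at the integers, these components have Lipschitz derivatives and satisfy (4.2), uniformly over all runs.

The function $b_l(\tau)=o_{\alpha(\tau),l}\nabla_\kappa R(1/\tau,\omega(\tau))$ also vanishes at the integers. It is therefore bounded and Lipschitz, again uniformly. Define
$$\lambda_l(\tau)=\tau^Q\int_\tau^\infty u^{-Q-1}\exp\big((\tau-u)J\big)b_l(u)\,du .$$
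Then $\lambda_l$ is bounded and $\dot\lambda_l=Q\lambda_l/\tau+J\lambda_l-b_l/\tau$. So $\dot\lambda_l$ is bounded and Lipschitz. All residuals vanish, and Lemma 4.3 gives $z=a$. $\square$

*Proof of Theorem 4.1.* We first compress time. Put $s=1/\tau$, $t=1-s$ and $Y(t)=s^4\eta(\tau)$. Then $d\tau=s^{-2}dt$ and
$$\eta=s^{-4}Y,\qquad\dot\eta=4s^{-3}Y+s^{-2}Y',\qquad Y''=\ddot\eta-6s\dot\eta+12s^2\eta .\tag{4.7}$$
For each instruction, $s^{140}E$ is a polynomial in $(t,Y,Y')$. So is $s^{144}$ times the parenthesis in (4.1). By the choice of $P$ and $Q$, there are polynomial maps $\Phi_\alpha$ such that
$$(z,e)=\int_0^1\Phi_\alpha(t,Y,Y')\,dt .$$

Let $\Pi$ be the box of pairs $(Y,W)$ in which the $\kappa$- and $c$-components of $Y$ equal $\omega(1)$ and $c^1$, and all other coordinates have modulus at most $5M_0$. For the pairs of Lemma 4.4(ii), formulas (4.2) and (4.7) give $(Y(0),Y'(0))\in\Pi$ and $|Y''|\le19M_0$.

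Treat $t$ as a state variable, and consider two finite sets of polynomial fields in $(t,Y,W,z,e)$.

* In the first, $(Y,W)'$ is a vertex of $\Pi$ and the other derivatives vanish.
* In the second, $t'=1$, $Y'=W$, every coordinate of $W'$ equals $\pm19M_0$, and $(z,e)'=\Phi_\alpha(t,Y,W)$ for an instruction $\alpha$.

Start at $0$ and use each set for one unit of time. By (4.7), every switched trajectory gives an $M$-admissible pair, for a fixed $M$. Its end point therefore satisfies $d_A(z)\le Ce$. On the other hand, each pair of Lemma 4.4(ii) is obtained by using convex combinations of the fields.

It remains to make the fields affine. Let $\mathcal M$ be the vector of all nonconstant monomials in $(t,Y,W)$ up to a degree at least that of every $\Phi_\alpha$. Each field acts affinely on $(t,Y,W)$. Hence, along each field, the derivatives of $\mathcal M$, $z$ and $e$ are affine functions of $\mathcal M$. This defines two finite families of affine fields in the variables $(\mathcal M,z,e)$.

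The lifting commutes with convex combinations of fields. By uniqueness of solutions, the trajectories of the new chain from $0$ are exactly the lifts of the former ones. Finally, the estimate $d_A(z)\le Ce$ extends to all trajectories by relaxation. $\square$

*Proof of Theorem 3.2.* Choose $j\ge1$ so that $\tilde\varphi=2^{-j}\varphi+\frac12$ takes values in $[0,1]$. This function is efficiently computable. Given $(a,a')\in\mathbb D_k^n\times\mathbb D_k$, compute $b$ with $|\tilde\varphi(a)-b2^{-k}|\le2^{-k}$. Accept if and only if
$$|a'-b2^{-k}|\le C_02^{-k},$$
where $C_0\ge2+\sqrt n\operatorname{Lip}\tilde\varphi$ is a fixed integer. This shows that the graph of $\tilde\varphi$ is recognizable.

By Theorem 4.1, a finite chain represents this graph, and hence also the graph of $\varphi$. Extend $\varphi$ to a Lipschitz function on $\mathbb R^n$ and apply Lemma 3.4. $\square$

The computability assumption in Theorem 3.2 cannot simply be dropped.

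**Proposition 4.5.** *Let $\mathcal L$ be the set of $1$-Lipschitz functions $[0,1]^n\to[-1,1]$, with the uniform metric. The functions in $\mathcal L$ that admit a representation (3.1) with a finite family form a meagre subset of $\mathcal L$.*

*Proof.* After an affine change of coordinates, $K=\{w\ge0\}$ and the inward field is $\mathbf e_w$. Then $\varphi=V(0,\cdot)\circ\Xi+c_0$, for an affine map $\Xi:[0,1]^n\to K$ and a constant $c_0$.

Fix the dimension, the number of fields, and an integer bound on all coefficients. Regard the coefficients of $g$ and of the fields other than $\mathbf e_w$ as constant state variables, truncated at that bound where they enter the data. By Proposition 2.1, $V$ is locally Lipschitz jointly in these variables and in $X\in K$.

The resulting functions $\varphi$ thus lie in a Lipschitz image of a bounded subset of a Euclidean space. The closure of this image has finite box dimension. Every ball of $\mathcal L$ contains simplices of all dimensions, so these functions form a nowhere dense subset of $\mathcal L$. Only countably many choices were made above. $\square$

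## 5. Limits of the sensitivity interpretation of the adjoint state

**Theorem 5.1.** *There exist a problem (B) with a finite family $\mathcal U$ and a nonempty open set $\Omega\subset\operatorname{Int}K$ such that, for $t_0=0$ and every $X_0\in\Omega$:*

*(i) the generalized gradient of $V(0,\cdot)$ at $X_0$ is a segment of length one;*

*(ii) for every point $\nu$ of this segment, some optimal trajectory starting at $X_0$ admits a pair $(p,\mu)$ satisfying (2.1)–(2.4) with $p(0)=-\nu$;*

*(iii) some feasible trajectory starting at $X_0$ is not optimal and admits a pair $(p,\mu)$ satisfying (2.1)–(2.4).*

By (i), $V(0,\cdot)$ is strictly differentiable nowhere in $\Omega$. It is differentiable at almost every $X_0\in\Omega$, and at each such point (ii) gives adjoint states with $p(0)\ne-\nabla_XV(0,X_0)$. By [9], none of these phenomena can occur throughout an open set when the state constraint is removed.

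Lipschitz functions with maximal generalized gradient are well known, and are even generic [7]. We need an efficiently computable one.

**Lemma 5.2.** *There is an efficiently computable Lipschitz function $\varphi:[0,1]\to\mathbb R$ such that $\varphi'\in\{0,1\}$ a.e., and each of these two values is taken on a set of positive measure in every interval.*

*Proof.* Cut the binary digits of $x\in[0,1]$ into consecutive blocks, the $j$-th of length $j+1$. Put $\chi_j(x)=-1$ if the $j$-th block consists of zeros, and $\chi_j(x)=1$ otherwise. The $\chi_j$ are independent, with means $1-2^{-j}$. By the Borel–Cantelli lemma, $\chi=\prod_{j\ge1}\chi_j$ is defined a.e. Set
$$\varphi(x)=\int_0^x\frac{1+\chi}2 .$$
On a dyadic interval that fixes the first $j$ blocks, the mean of $\chi$ is $\pm\prod_{i>j}(1-2^{-i})$. This number lies in $(-1,1)$, which proves the assertion about $\varphi'$.

For $a\in\mathbb D_k$, the interval $[0,a]$ is a union of at most $k$ dyadic intervals of length at least $2^{-k}$. On each of them the mean of $\chi$ is the product of the means of the $\chi_j$. Each factor equals $\pm1$ or $1-2^{1-l}$, where $l$ is the number of undetermined digits in the block.

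Omitting the factors with $j>k+3$ causes an error of at most $2^{-k-3}$. The remaining sums and products can be evaluated one after another in fixed point arithmetic with $O(k)$ digits. This takes linear space and polynomial time. $\square$

*Proof of Theorem 5.1.* Take $\varphi$ from Lemma 5.2 and extend it by constants to $\mathbb R$. It is strictly increasing on $[0,1]$, and $\partial\varphi(x)=[0,1]$ for $x\in(0,1)$ by [10, Theorem 2.5.1]. For $0<a<1$, the function $\varphi(x)-ax$ is monotone on no subinterval of $(0,1)$. Its local minima and its local maxima are therefore both dense in $(0,1)$.

Use the problem constructed in Lemma 3.4 with a finite chain and $D=\{0,1\}$. Let $\Omega=(0,1)\times O$. By (3.1), the generalized gradient of $V(0,\cdot)$ at $(x,\zeta)\in\Omega$ is $[0,1]\times\{\nabla_\zeta q(0,\zeta)\}$. This proves (i).

We prove (ii) for every initial time $t_0\in[0,\frac18)$. Given $X_0=(x_0,\zeta_0)\in\Omega$ and $a\in[0,1]$, we seek an optimal trajectory and a pair $(p,\mu)$ with
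$$p(t_0)=-\big(a,\nabla_\zeta q(t_0,\zeta_0)\big).\tag{5.1}$$
For $0<a<1$, the density of local maxima of $\varphi(x)-ax$ shows that (5.1) implies (2.4). The same holds for $a=0,1$, since limiting subdifferentials are closed. Note also that no field depends on $w$ or $r$. So the components $p_w$ and $p_r$ are constant by (2.1).

*Step 1.* Suppose that $0<a<1$ and that $x_0$ is a local minimum of $\varphi(x)-ax$. Extend the problem on $[t_0,T]$ backwards to $[t_0-\varepsilon,T]$. For $t<t_0$ use the velocity set
$$\operatorname{co}\{\mathbf e_x-a\mathbf e_r,\ -\mathbf e_x+a\mathbf e_r,\ f_*\}.$$
The value function is unchanged for $t\ge t_0$. By (3.1) and (3.4), for small $\varepsilon$ it is optimal to rest at $X_0$ until $t_0$ and then follow an optimal trajectory of the original problem. Apply Proposition 2.1 to this trajectory.

The measure $\mu$ vanishes up to a time slightly larger than $t_0$. By (2.2), $p_r=-1$. Before $t_0$, the maximum condition at zero velocity gives $p_x=ap_r=-a$. Just after $t_0$, (2.3) and (3.1) give $p_\zeta(t)=-\nabla_\zeta q(t,\zeta(t))$ a.e. Continuity of $p$ now yields (5.1). The restriction to $[t_0,T]$ has the required properties.

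*Step 2.* For general $(x_0,a)$, choose pairs $(x_k,a_k)\to(x_0,a)$ covered by Step 1, keeping $\zeta_0$ fixed. Let $X_k,p_k,\mu_k$ be the corresponding objects. By (5.1) the $w$-component of $p_k$ vanishes, so (2.2) gives $\mu_k([t_0,T])=L$.

By (2.1), $|p_k'|\le C(|p_k|+L)$. Hence the arcs $(X_k,p_k)$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly to some $(X,p)$, their derivatives converge weakly in $L^1$, and $\mu_k\to\mu$ weakly-$*$. Then $\bar p_k(t)\to\bar p(t)$ for $t=T$ and for all but countably many other $t$.

The limit $X$ is feasible, and it is optimal because $V$ is continuous. Since $\int w\,d\mu=\lim\int w_k\,d\mu_k=0$, the measure $\mu$ is carried by $\{w=0\}$.

The Hamiltonian inclusion passes to the limit by the convergence theorem [2]. It implies the maximum condition, because $\partial H$ is the convex hull of the gradients of the active functions $\langle p,f(X)\rangle$, $f\in\mathcal U$. Relation (2.3) passes to the limit because $\partial^{int}V$ has closed graph. Finally (2.2) and (5.1) pass to the limit directly. This proves (ii).

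*Step 3.* Starting from $(0,X_0)$, follow the field $f_1=\mathbf e_x+\mathbf e_\sigma$, which comes from $\mathcal G_0$. Stop at a time $t_1\in(0,\frac18)$ so small that the trajectory stays in $\Omega$. Continue with the optimal trajectory and the pair $(p,\mu)$ given by Step 2 for $(t_1,X(t_1))$ and $a=0$.

The function $q$ is constant along the first piece. So the total cost is
$$V(t_1,X(t_1))=V(0,X_0)+\varphi(x_0+t_1)-\varphi(x_0)>V(0,X_0),$$
and the trajectory is not optimal.

Put $\ell_*=\ell(\sigma_0+T)$. By (5.1) and (3.4), $p(t_1)=-\ell_*\mathbf e_\sigma-\mathbf e_r$. Extend $p$ to $[0,t_1]$ as a constant, and extend $\mu$ by zero.

On $[0,t_1]$ we have $|\sigma|<\frac12$. A field coming from $\mathcal G_j$ therefore gives $\langle p,f\rangle=-\ell_*-\ell_j(\sigma)\le-\ell_*$, with equality for $f_1$. By (3.6), the fields added in Step 3 of Lemma 3.4 give at most $|\ell_*|-\Lambda'\le-\ell_*$. So the constant field $f_1$ is active, and (2.1) holds on $[0,t_1]$.

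Moreover $H=-\ell_*=\partial_tq$ on this interval. Hence, for $0<t<t_1$,
$$(H,-p)=(\partial_tq,\,0,\,\nabla_\zeta q)\in\{\partial_tq\}\times[0,1]\times\{\nabla_\zeta q\}=\partial^{int}V(t,X(t)).$$
This is (2.3). Finally, $p(0)$ has the form (5.1) with $a=0$, so (2.4) holds. This proves (iii). $\square$
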